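# Prime Factorization and Reversibility in the Shannon Ordering of Communication Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Channel sums and products are well defined on Shannon-equivalence classes. We determine the resulting algebraic structure. Every channel with finite alphabets is Shannon-equivalent to a unique sum of products of prime channels, so the classes add and multiply like polynomials. In particular, neither an auxiliary channel nor block coding creates new equivalences. We then show that the prime factors also govern approximate simulation of *regular* channels. These have positive entries, positive capacity, and a unique capacity-achieving input distribution, which has full support. Two regular channels can be converted into each other with shared randomness, error $\epsilon\to0$ (where $\epsilon\ge e^{-n}$) and overhead $o(\sqrt{n\log(1/\epsilon)})$ at blocklength $n$ if and only if they are Shannon-equivalent to powers of a common channel.

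## I. Introduction

In Shannon's ordering [1], a channel $W'$ contains a channel $W$ if pre-processing and post-processing with shared randomness turn $W'$ into $W$. Shannon observed that this ordering is compatible with the channel sum and product of [2]. Nasser [3] characterized the ordering by games and studied the space $\mathrm{DMC}^{(s)}_{*,*}$ of equivalence classes, including the continuity of the two operations. This leaves their algebra undetermined. Can inequivalent channels become equivalent when they are used many times, or in parallel with a third channel? The difficulty is that a simulation may code across the factors of a product.

Our first result, Theorem 1, determines this algebra for all channels with finite alphabets. The space $\mathrm{DMC}^{(s)}_{*,*}$ is isomorphic to the set of nonzero polynomials with nonnegative integer coefficients, with one variable for each prime channel.

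Zhang and Tepedelenlioglu [4] related Shannon-equivalence to relabeling under additional hypotheses on the matrices. We work with minimal representatives, which we call cores by analogy with graph theory [5]. The main step is to prove that a product of cores is a core. The factorization of connected cores then follows by the method used for Cartesian products of graphs and metric spaces [6], [7].

Approximate simulation is measured by Raginsky's Shannon deficiency [8]. If $o(n)$ extra channel uses are free, the reverse Shannon theorem [9] makes capacity the only invariant. Cao et al. [10] showed that conversion through a noiseless link is in general irreversible at second order. Oufkir and Berta [11] found the second-order rate under non-signalling assistance, where the loss disappears when the two channels have the same ratio of dispersion to capacity. For shared randomness, they gave one such pair without loss and, using an idea from [12], one with loss. They left the general problem open.

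Our second result, Theorem 2, characterizes reversibility under shared randomness for regular channels. It holds exactly when the two prime factorizations are proportional. The proof shows that a conversion with small overhead looks locally like matched uncoded transmission [13], and it uses Bourgain's junta theorem [14]. Junta theorems have been used before to pass from approximate to exact secure non-interactive reductions [16], [17].

## II. Preliminaries

### A. Channels and the Shannon ordering

Alphabets are finite and nonempty, and outputs that never occur are deleted. The *rows* of $W\in\mathrm{DMC}_{\mathcal X,\mathcal Y}$ are the distributions $W_x=W(\cdot|x)$, and its *columns* are the vectors $W(y|\cdot)$. Two channels are *isomorphic* if they differ by a relabeling of inputs and outputs. We write $D_f$ for the deterministic channel of a map $f$, and $\|\cdot\|$ for total variation distance.

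A *scheme* from $W'\in\mathrm{DMC}_{\mathcal X',\mathcal Y'}$ to $W$ is a random pair of maps $f:\mathcal X\to\mathcal X'$, $g:\mathcal Y'\to\mathcal Y$ such that
$$W=\mathbb E[D_g\circ W'\circ D_f].$$
The channel $W'$ contains $W$ if and only if a scheme exists [1], [3]. We write $W\sim W'$ if each contains the other.

The sum $W_1\oplus W_2$ is the block-diagonal channel, the product $W_1\otimes W_2$ is the Kronecker product, and $W^n$ is the $n$-fold product. Both operations respect $\sim$. The *trivial* channel has one input and one output. Two rows *overlap* if their supports meet. A channel is *connected* if any two rows are joined by a chain of overlapping rows. Every channel is uniquely a sum of connected channels, and a product is connected if and only if its factors are.

### B. Capacity

We use the following standard facts [18], with natural logarithms. All capacity-achieving input distributions of $W$ induce the same output distribution $Q$, which has full support. Every row satisfies $D(W_x\|Q)\le C(W)$, with equality if a capacity-achieving distribution uses it. For $W_1\otimes W_2$ we have $Q=Q_1\otimes Q_2$.

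## III. Cores and retractions

**Definition 1.** A channel is a *core* if it minimizes $|\mathcal X|+|\mathcal Y|$ in its Shannon-equivalence class.

A core has no two proportional columns, and none of its rows is a convex combination of the others.

**Lemma 1.** *In a scheme from a core $W$ to itself, almost surely $f$ and $g$ are bijections and $D_g\circ W\circ D_f=W$.*

*Proof.* For $a=(f,g)$ write $aV=D_g\circ V\circ D_f$. Compose $k$ independent copies of the scheme, and let $\mu$ be a limit point of the Cesàro averages of the resulting laws. The affine map $N(V)=\sum_a\mu(a)\,aV$ on $\mathrm{DMC}_{\mathcal X,\mathcal Y}$ satisfies $N(W)=W$ and $N\circ N=N$.

If $V$ is an extreme point of the set of fixed points of $N$, then $V=\sum_a\mu(a)N(aV)$ forces $N(aV)=V$ whenever $\mu(a)>0$. Taking convex combinations gives $N(aW)=W$, so $aW\sim W$.

Suppose that the scheme used a non-bijective map with positive probability. Then every $a$ with $\mu(a)>0$ would contain one, and $aW$ would have a repeated row or an unused output. This contradicts minimality. Thus $W$ is an average of relabelings of itself. They all have the same Euclidean norm as $W$, so they all equal $W$. ∎

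**Definition 2.** A *retraction* of $W$ consists of a set $S\subset\mathcal X$, a partition $\mathcal B$ of $\mathcal Y$, and a random pair of maps $f:\mathcal X\to S$, $\gamma:\mathcal B\to\mathcal Y$. We require $f(s)=s$ for $s\in S$, $\gamma(\beta)\in\beta$ for $\beta\in\mathcal B$, and
$$W_x(y)=\mathbb E\big[W_{f(x)}([y])\,\mathbf 1\{\gamma([y])=y\}\big],\tag{1}$$
where $[y]$ is the block of $y$. Its *retract* is the channel $(W_s(\beta))_{s\in S,\beta\in\mathcal B}$, which is equivalent to $W$.

**Lemma 2.** *Every core $W_0\sim W$ is isomorphic to a retract of $W$. In particular, equivalent cores are isomorphic.*

*Proof.* Take independent schemes $(f,g)$ from $W_0$ to $W$ and $(f',g')$ from $W$ to $W_0$. By Lemma 1, the maps $\sigma=f\circ f'$ and $\sigma'=g'\circ g$ form an automorphism of $W_0$. Fix a possible value of $(f',g')$. Then $D_{g'}\circ W\circ D_{f'}=W_0$.

The pair $(\sigma^{-1}\circ f,\ g\circ\sigma'^{-1})$ is still a scheme from $W_0$ to $W$. It gives a retraction in which $S$ is the image of $f'$ and $\mathcal B$ consists of the fibers of $g'$. If $W$ is also a core, comparing sizes shows that this retraction removes nothing. ∎

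Fix a retraction of a channel with distinct rows. The rows in $S$ achieve the capacity, so $Q$ is a mixture of them. By (1), $\gamma(\beta)$ then has law $Q(\cdot|\beta)$.

In this section and the next, we identify a row $x$ with its density $W_x/Q$. The rows in $S$ are $\mathcal B$-measurable, the constant $1$ is a mixture of them, and (1) gives
$$x(\gamma(\beta))=\mathbb E[f(x)(\beta)\mid\gamma(\beta)],\qquad \bar x:=\mathbb E_Q[x\mid\mathcal B]=\mathbb E f(x).\tag{2}$$

The possible values of $f(x)$ are called the *images* of $x$. A set of rows is *invariant* if it contains the images of its members. The union of the supports of an invariant set is $\mathcal B$-measurable, and the retraction restricts to the corresponding subchannel. By (2), the rows supported in a given $\mathcal B$-measurable set form an invariant set.

**Lemma 3.** *A sum is a core if and only if its summands are cores.*

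*Proof.* Necessity is clear. Conversely, retract a sum of cores onto a core. Each block lies in the support of a row of $S$, and hence in one summand. Each summand is therefore invariant. By Lemma 1, the retraction removes no row and merges no outputs in any summand. ∎

## IV. The product of two cores

Let $W=W_1\otimes W_2$, where each factor has distinct rows. The rows of $W$ are the functions $x=x_1\otimes x_2$ on $\mathcal Y=\mathcal Y_1\times\mathcal Y_2$.

**Lemma 4.** *For every retraction of $W_1\otimes W_2$, every $s\in S$ and all $y,y'$ in the same block, we have $s(y_1,y_2')=s(y)$.*

*Proof.* Put $u=(y_1,y_2')$ and $v=(y_1',y_2)$. Every $\mathcal B$-measurable product function $t$ satisfies
$$t(u)\,t(v)=t(y)^2.\tag{3}$$

*Step 1: the case $s(y)>0$.* The set $\Sigma=\operatorname{supp}s$ is a $\mathcal B$-measurable rectangle. Let $\mathcal K$ be the polytope of probability densities in the cone generated by the functions $x\mathbf 1_\Sigma$, where $x$ ranges over the rows. For $\lambda\in[0,1]$, let $w_\lambda$ be the minimizer over $\mathcal K$ of
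$$\int_\Sigma w\log\frac{w}{s^\lambda}\,dQ .$$
It is unique, continuous in $\lambda$, and positive on $\Sigma$. Moreover, $w_0$ is constant on $\Sigma$ and $w_1=s$.

Conditioning on $\mathcal B$ preserves $\mathcal K$ and does not increase the integral. The same is true of replacing $w$ by the product of its marginals. Hence $w_\lambda$ is a $\mathcal B$-measurable product function, and by (2) it has the form $\sum_{t\in S}c_t\,t\mathbf 1_\Sigma$ with $c_t\ge0$. By (3) and the Cauchy–Schwarz inequality,
$$w_\lambda(y)=\sum_tc_t\sqrt{t(u)t(v)}\le\sqrt{w_\lambda(u)w_\lambda(v)}=w_\lambda(y).$$
Equality shows that $w_\lambda(u)/w_\lambda(v)=t(u)/t(v)$ for some $t\in S$. This ratio is continuous in $\lambda$ and takes finitely many values, so it is always $1$. Thus $s(u)=s(v)=s(y)$. In particular, both factors of $s$ are constant on each block in its support.

*Step 2: corners.* Call $s\in S$ a *corner at $\beta$* if $s(y)=0<s(y_1,y_2')$ for some $y,y'\in\beta$. It remains to exclude corners. We first show:

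(∗) If $s$ is a corner at $\beta$ and $a\otimes b\in S$ is positive on $\beta$, then each of $s_1\otimes b$ and $a\otimes s_2$ has an image that is a corner at $\beta$.

By symmetry, consider $x=s_1\otimes b$. We have $s_2(y_2')>0$, and hence $s_1(y_1')=0$. Choose $y\in\beta$ to maximize $s_1(y_1)$. By Step 1, $b$ is constant on $\beta$, and both $s_1$ and $b$ are constant on $[u]$. Therefore
$$\bar x(u)=s_1(y_1)b(y_2)>\bar x(y).$$
Some image $t$ of $x$ has $t(u)>t(y)$, and Step 1 forces $t(y)=0$. This proves (∗).

*Step 3: induction on the number of rows.* A channel with one row has no corner. Otherwise the capacity is positive, and $1$ is a mixture of rows of $S$ different from $1$. By (3), these rows satisfy $t(u)+t(v)\ge2t(y)$, with equality on average. So none of them is a corner at any block. Suppose that $s$ is a corner at $\beta$, and choose one of these rows, $a\otimes b$, that is positive on $\beta$.

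Assume first that $a\otimes b$ does not have full support. By (∗), $s_1\otimes b$ has an image $t$ that is a corner at $\beta$, so $t_1(y_1)>0$ for some $y\in\beta$. If $t_2(z_2)>0$, then the block of $(y_1,z_2)$ contains a point $z'$ with $b(z_2')>0$. The row $a\otimes b$ is positive at $(y_1,z_2')$ and is not a corner, so $b(z_2)>0$.

Thus $a\otimes t_2$ is supported in $\operatorname{supp}(a\otimes b)$. The rows supported there form a proper invariant set, which is a product. By (∗) this set contains a corner, contrary to the induction hypothesis.

Assume now that $a\otimes b$ has full support, and say $b\ne1$. Let $\mathcal A$ be the algebra of sets $E\subset\mathcal Y_2$ for which $\mathcal Y_1\times E$ is $\mathcal B$-measurable. By Step 1, $b$ is $\mathcal A$-measurable. The convex hull of the functions $\mathbb E_{Q_2}[x_2|\mathcal A]$ therefore contains both $1$ and $b$. Fix $y\in\beta$ and choose an extreme point $\xi$ of this hull with $\xi(y_2)>0$.

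By (2), the rows with $\mathbb E_{Q_2}[x_2|\mathcal A]=\xi$ form a proper invariant set $\mathcal X_1\times F$. The union of their supports is $\mathcal B$-measurable, so it equals $\mathcal Y_1\times\operatorname{supp}\xi$. Hence some row $a'\otimes b'\in S$ with $b'\in F$ is positive on $\beta$. Applying (∗) to $s_1\otimes b'$ again contradicts the induction hypothesis. ∎

**Lemma 5.** *Let $W_1,W_2$ be cores, and retract $W_1\otimes W_2$ onto a core. Each connected component $\tau$ of $S$ is a product $S_1^\tau\times S_2^\tau$. On its support $\mathcal Y_1^\tau\times\mathcal Y_2^\tau$, the partition $\mathcal B$ is a product of two partitions. If $a\in S_1^\tau$ and $b$ is any row of $W_2$, then every image of $a\otimes b$ that lies in $\tau$ has first factor $a$.*

*Proof.* Since the retract is a core, the rows of $S$ separate the blocks. By Lemma 4, every block is then a rectangle $\beta_1\times\beta_2$. On this block $\bar x=\mathbb E_{Q_1}[x_1|\beta_1]\,\mathbb E_{Q_2}[x_2|\beta_2]$.

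Let $a$ be the first factor of a row of $S$, and let $E$ be the union of the supports of all $c$ with $a\otimes c\in S$. The function $a$ is constant on the first side of every block that meets $\mathcal Y_1\times E$, and $\operatorname{supp}a\times E$ is $\mathcal B$-measurable. For any row $b$, put $t=f(a\otimes b)$. Integrating the second identity of (2) over $y_2\in E$ gives
$$\mathbb E\Big[t_1\int_Et_2\,dQ_2\Big]=a\int_Eb\,dQ_2 .$$
The row $a$ is extreme, so $t_1=a$ whenever $\operatorname{supp}t_2$ meets $E$. The symmetric statement holds for second factors.

Suppose that $s,s'\in S$ are both positive at $y$. Some image of $s_1\otimes s_2'$ is positive at $y$, and the two statements show that this image is $s_1\otimes s_2'$ itself. Hence $s_1\otimes s_2'\in S$. Along a chain $s^0,\dots,s^k$ of overlapping rows, induction on $|i-j|$ now puts every $s_1^i\otimes s_2^j$ in the same component.

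The components are therefore products. Their blocks are the products of the common level sets of $S_1^\tau$ with those of $S_2^\tau$. The last assertion follows because $\mathcal Y_2^\tau\subset E$. ∎

**Proposition 1.** *The product of two cores is a core.*

*Proof.* By Lemma 3 and distributivity, we may assume that $W_1$ and $W_2$ are connected. We use the notation of Lemma 5 and write $\gamma=(\gamma_1,\gamma_2)$. The rectangles $\mathcal Y_1^\tau\times\mathcal Y_2^\tau$ tile $\mathcal Y$, and we must show that there is only one. Put $C_2=C(W_2)$ and fix a row $b$ of $W_2$ with $\int b\log b\,dQ_2=C_2$.

*Step 1: the row $b$ selects at most one row in each $S_2^\tau$.* Let $a\in S_1^\tau$ be positive on $\beta_1$. By Lemma 5, the restriction of $f(a\otimes b)$ to the tile $\tau$ is $a\otimes c$ for a random $c\in S_2^\tau\cup\{0\}$. For the blocks $\beta=\beta_1\times\beta_2$ of this tile, (2) gives
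$$b(\gamma_2(\beta))=\mathbb E[c(\beta_2)\mid\gamma(\beta)].$$
By Jensen's inequality,
$$\int_{\mathcal Y_2^\tau}b\log b\,dQ_2\le\mathbb E\int c\log c\,dQ_2\le C_2\,\mathbb P(c\ne0)=C_2\int_{\mathcal Y_2^\tau}b\,dQ_2 .$$
Sum over the tiles that meet a line $\{y_1\}\times\mathcal Y_2$. Both outer terms sum to $C_2$, so equality holds for every $\tau$, $a$ and $\beta_1$. Strict convexity gives $c(\beta_2)=b(\gamma_2(\beta))$ almost surely.

Since $S_1^\tau$ is connected, $c$ does not depend on $a$. Call it $b^\tau$. On every block of $\tau$ we have
$$b^\tau(\beta_2)=b(\gamma_2(\beta)),\qquad\text{and}\qquad \mathbb P(b^\tau\ne0)=\int_{\mathcal Y_2^\tau}b\,dQ_2.\tag{4}$$

*Step 2: simulating $W_1$ by its own pieces.* Let $x_1$ be any row of $W_1$, let $t=f(x_1\otimes b)$, and let $\tau$ be the component of $t$. By (2) and (4), $b^\tau\neq0$ and
$$\mathbb E\int t_2\log b^\tau\,dQ_2=\mathbb E\sum_\beta Q(\beta)\,t(\beta)\log b(\gamma_2(\beta))=\int b\log b\,dQ_2=C_2 .$$
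On the other hand, $\int t_2\log b^\tau dQ_2\le\int t_2\log t_2\,dQ_2\le C_2$, and the first inequality is strict unless $t_2=b^\tau$. Hence $t_2=b^\tau$ almost surely.

Let $V_\tau$ be the restriction of $W_1$ to the rows $S_1^\tau$, and let $\mathcal T=\{\tau:b^\tau\ne0\}$. This set depends only on the shared randomness. We can now simulate $W_1$ from $\bigoplus_{\tau\in\mathcal T}V_\tau$. The transmitter sends $t_1$ through $V_\tau$. The receiver learns $\tau$ and $\beta_1$, draws $\beta_2$ with density $b^\tau$, and outputs $\gamma_1(\beta_1\times\beta_2)$.

*Step 3: reassembling the pieces.* Put $\mathcal L(y_2)=\{\tau:y_2\in\mathcal Y_2^\tau\}$. The sets $\mathcal Y_1^\tau$ with $\tau\in\mathcal L(y_2)$ partition $\mathcal Y_1$, so $\bigoplus_{\tau\in\mathcal L(y_2)}V_\tau$ is a subchannel of $W_1$. By (4), $\mathbb E\mathbf 1_{\mathcal T}$ is a convex combination of the vectors $\mathbf 1_{\mathcal L(y_2)}$.

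The laws with this property form a rational polytope, so the law of $\mathcal T$ is a finite mixture of rational ones. For a common integer $N$, each of these is the empirical law of a list $\mathcal T_1,\dots,\mathcal T_N$ such that
$$\sum_{i=1}^N\mathbf 1_{\mathcal T_i}=\sum_{i=1}^N\mathbf 1_{\mathcal L_i}$$
for some sets $\mathcal L_i$ of the form $\mathcal L(y_2)$.

Draw a list from the mixture and permute it uniformly, so that each $\mathcal T_i$ has the law of $\mathcal T$. Simulate the $i$th summand of the $N$-fold sum of $W_1$ as in Step 2, conditionally on $\mathcal T=\mathcal T_i$. The pieces required are exactly those supplied by $\mathcal L_1,\dots,\mathcal L_N$. This is a scheme from the $N$-fold sum to itself, and by Lemmas 1 and 3 its encoder is onto. Hence $\mathcal X_1=\bigcup_{\tau\in\mathcal L_1}S_1^\tau$. As $W_1$ is connected, $S_1^\tau=\mathcal X_1$ for some $\tau$.

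By symmetry, $S_2^{\tau'}=\mathcal X_2$ for some $\tau'$. The tiles $\tau$ and $\tau'$ intersect, so they coincide, and $S$ contains every row. No two columns of $W_1\otimes W_2$ are proportional, so all blocks are singletons. ∎

## V. Prime factorization of Shannon-equivalent channels

**Definition 3.** A *prime* channel is a nontrivial connected core that is not isomorphic to a product of two nontrivial channels.

**Lemma 6.** *Suppose that a finite metric space has two decompositions $\prod_iM_i=\prod_jM_j'$, and that in each the metric is the sum of the coordinate metrics. Then there are coordinates $x_{ij}$, ranging over a full product, such that $x_i$ corresponds bijectively to $(x_{ij})_j$ and $x_j'$ to $(x_{ij})_i$.*

*Proof.* Fix a point $o$, and let $F_i$ be the set of points that agree with $o$ outside coordinate $i$. Let $u,u'\in F_i$, and let $v$ take each primed coordinate from $u$ or $u'$. Then $d(u,v)+d(v,u')=d(u,u')$, which forces $v\in F_i$. So $F_i$ is a product $\prod_jG_{ij}$ in the primed coordinates.

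The unique nearest point of $F_i$ to $x$ is the one with $i$th coordinate $x_i$. Its $j$th primed coordinate $x_{ij}\in G_{ij}$ depends only on $x_j'$. Thus $x\mapsto(x_{ij})$ is a bijection onto $\prod_{i,j}G_{ij}$. It is the product over $j$ of the maps $x_j'\mapsto(x_{ij})_i$, so these are bijections too. ∎

**Proposition 2.** *Every connected core is a product of primes, uniquely up to order and isomorphism.*

*Proof.* By Lemma 2, the factors of a connected core are connected cores. Existence follows by induction on the size.

For uniqueness, give a pair of rows the length $-\log\sum_y\sqrt{W_x(y)W_{x'}(y)}$, and take the shortest-path distance. For a connected core this is a finite metric. Lengths add under products, and a path can change one coordinate at a time, so the metric also adds. Normalizing the columns to probability vectors gives a metric on outputs with the same properties.

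Suppose that $W=\bigotimes_iW_i=\bigotimes_jW_j'$. Lemma 6 gives coordinates $x_{ij}$ and $y_{ij}$. Under a uniform input, the pairs $(x_{ij},y_{ij})$ are independent when grouped by $i$, and also when grouped by $j$. They are therefore mutually independent. Their transition matrices $W_{ij}$ satisfy $W_i\cong\bigotimes_jW_{ij}$ and $W_j'\cong\bigotimes_iW_{ij}$. If all the $W_i$ and $W_j'$ are prime, each row and each column of the array $(W_{ij})$ has exactly one nontrivial entry. ∎

**Theorem 1.** *Every channel with finite alphabets is Shannon-equivalent to a sum of products of prime channels, unique up to order and isomorphism. Thus $(\mathrm{DMC}^{(s)}_{*,*},\oplus,\otimes)$ is isomorphic to the set of nonzero polynomials with nonnegative integer coefficients in the prime channels, with the usual sum and product.*

*Proof.* Split the core into connected components and factor each of them. Conversely, every sum of products of primes is a core, by Lemma 3 and Proposition 1. Two equivalent such expressions are therefore isomorphic by Lemma 2. The isomorphism matches their components, and Proposition 2 matches the prime factors. ∎

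The noiseless channel with $k$ letters corresponds to the constant $k$. A channel with positive entries has a connected core, so it corresponds to a monomial.

**Corollary 1.** *Let $W,W',T$ be channels with finite alphabets, and let $n\ge1$. Each of*
$$W\oplus T\sim W'\oplus T,\qquad W\otimes T\sim W'\otimes T,\qquad W^n\sim W'^n$$
*implies $W\sim W'$. Moreover, the Shannon-rank of [3] satisfies $\operatorname{srank}(W^n)=\operatorname{srank}(W)^n$.*

*Proof.* For the implications, evaluate the polynomials at positive real points. By Lemma 2, the Shannon-rank is the larger alphabet size of the core, so the formula follows from Proposition 1. ∎

**Remark 1.** Sums must be separated before factoring. The identity $(1+T+T^2)(1+T^3)=(1+T)(1+T^2+T^4)$, used for ordered sets in [19], gives two different factorizations of one disconnected channel.

## VI. Reversible conversion of regular channels

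### A. The overhead of a conversion

**Definition 4.** A channel is *regular* if its entries and its capacity are positive, and it has a unique capacity-achieving input distribution, which has full support.

Every binary-input channel with positive entries and positive capacity is regular, and products of regular channels are regular. The rows of a regular channel are linearly independent and are all needed to produce $Q$. Its core is therefore obtained by merging proportional columns.

Let $m(n,\epsilon)$ be the least $m$ for which $W'^m$ contains a channel whose rows are all within $\epsilon$ of those of $W^n$ in total variation. Put $C=C(W)$ and $C'=C(W')$. The *overhead* of converting $W'$ to $W$ is $m(n,\epsilon)C'-nC$.

For $e^{-n}\le\epsilon\le1/2$, the usual conversion through a noiseless link [9], [10] has overhead $O(\sqrt{n\log(1/\epsilon)})$. Indeed, by Hoeffding's inequality, rejection sampling from $Q^n$ simulates $W^n$ within $\epsilon/2$ using $nC+O(\sqrt{n\log(1/\epsilon)})$ nats. A random code for $W'$ carries these with error $\epsilon/2$ and a loss of the same order.

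**Definition 5.** The channel $W'$ *tightly contains* $W$ if the overhead is at most $o(\sqrt{n\log(1/\epsilon)})$ along some sequence $(n,\epsilon)$ with $\epsilon\to0$ and $\epsilon\ge e^{-n}$.

Vanishing error with overhead $O(\sqrt n)$ implies tight containment. If tight containment fails, then for some $\epsilon_0>0$ the overhead is $\Theta(\sqrt{n\log(1/\epsilon)})$, uniformly over $e^{-n}\le\epsilon\le\epsilon_0$.

**Theorem 2.** *Let $W$ and $W'$ be regular. The following conditions are equivalent:*

- *(a) Each channel tightly contains the other.*
- *(b) For every $\epsilon>0$ there are $n,m\ge1$ such that $W^n$ and $W'^m$ simulate each other within $\epsilon$.*
- *(c) $W^k\sim W'^l$ for some $k,l\ge1$.*
- *(d) $W\sim T^a$ and $W'\sim T^b$ for some channel $T$ and integers $a,b\ge1$.*

*If the core of $W$ is a square matrix, they are also equivalent to:*

- *(e) $W'$ tightly contains $W$.*

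For example, let $T_1$ and $T_2$ be binary symmetric channels with distinct crossover probabilities in $(0,1/2)$. Then $T_1^2\otimes T_2$ and $T_1\otimes T_2^2$ have the same prime factors, but neither tightly contains the other.

### B. Local structure of a tight conversion

From now on, $W$ and $W'$ are regular cores. Their optimal input distributions are $P,P'$, and the induced output distributions are $Q,Q'$. Let $B_y$ and $B_b'$ be the posterior laws of the inputs given the outputs $y$ and $b$. Distinct outputs have distinct posteriors.

Consider a deterministic code $(f,g)$ that uses $W'^m$ to imitate $W^n$. Let $X\sim P^n$ and $U=f(X)$, let $Z$ be the output of $W'^m$, and let $Y=g(Z)$. Write $\nu_z$ for the law of $X$ given $Z=z$, and put $\pi_z=\bigotimes_iB_{g_i(z)}$. Bayes' rule gives
$$\Lambda:=\sum_j\log\frac{W'(Z_j|U_j)}{Q'(Z_j)}-\sum_i\log\frac{W(Y_i|X_i)}{Q(Y_i)}=\log\frac{P_Z(Z)}{Q'^m(Z)}+\log\frac{\nu_Z(X)}{\pi_Z(X)}.\tag{5}$$
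Each term on the right is below $-t$ with probability at most $e^{-t}$. Given $X$, the first sum has independent bounded terms of mean $C'$. For a simulation with error $\epsilon$, the second sum is within $\epsilon$ in total variation of a sum of independent bounded terms of mean $C$. By Chebyshev's inequality, error at most $1/4$ therefore requires
$$nC\le mC'+O(\sqrt n+\sqrt m).\tag{6}$$

The next proposition says that a tight conversion splits the letters of both channels into parts and matches these parts along a graph.

**Proposition 3.** *Let $W,W'$ be regular cores such that $W'$ tightly contains $W$. Along a sequence with $n\to\infty$ and $m/n\to C/C'$, there are random bipartite graphs on $[n]\sqcup[m]$ with the following properties. Each edge $e$ carries a positive joint law of a pair $(A_e,Y_e)$, where $Y_e$ is identified with the conditional law of $A_e$ given $Y_e$. Apart from exceptional vertices, whose expected number and expected total degree are $o(n)$, we have:*

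- *(i) At $i\in[n]$ there is a pair $(X,Y)$ in which $Y$ has some law $Q_i$ and $X$ has conditional law $B_Y$. The pairs $(A_e,Y_e)$, $e\ni i$, are independent. The $A_e$ are functions of $X$ and are jointly sufficient for $Y$, and $Y$ corresponds bijectively to $(Y_e)_{e\ni i}$.*
- *(ii) At $j\in[m]$ there is a pair $(U,Z)$ with law $P'(u)W'(z|u)$, and $Z$ corresponds bijectively to $(Y_e)_{e\ni j}$. Given $Z$, the $A_e$ are independent with laws $Y_e$. The variable $U$ is a function of the $A_e$ that is sufficient for $Z$.*

*The edge laws and the configurations in (i) and (ii) come from a fixed finite list. The expected average of the $Q_i$ tends to $Q$.*

*Proof.* See the Appendix. ∎

### C. Proof of Theorem 2

Clearly (d) implies (c), and (c) implies (a), (b) and (e). Assume (b). By (6) in both directions, $|mC'-nC|=O(\sqrt n)$. If $n$ stays bounded as $\epsilon\to0$, compactness gives (c). Otherwise we get (a). It remains to derive (d) from (a), and from (e) in the square case.

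Apply Proposition 3, and let $W_e$ be the channel from $A_e$ to $Y_e$. We will show that, for all but an expected $o(n)$ vertices,
$$Q_i=Q,\qquad\text{and the }Y_e\text{ with }e\ni j\text{ are independent}.\tag{7}$$

Assume (a). By (i), $H(Q_i)=\sum_{e\ni i}H(Y_e)$. By (ii), $H(Q')\le\sum_{e\ni j}H(Y_e)$. Summing over the edges and using concavity gives
$$mH(Q')\le\mathbb E\sum_eH(Y_e)+o(n)\le nH(Q)+o(n).$$
Hence $H(Q')/C'\le H(Q)/C$. The reverse containment gives the opposite inequality, so both steps are tight up to $o(n)$. Since there are finitely many configurations, (7) follows.

Now assume (e), with $W$ square. Put $P_i=\sum_yQ_i(y)B_y$. Properties (i) and (ii) give
$$\sum_yQ_i(y)D(B_y\|P)=D(P_i\|P)+\sum_{e\ni i}I(A_e;Y_e),$$
$$\sum_{e\ni j}I(A_e;Y_e)=C'+\Big(\sum_{e\ni j}H(A_e)-H\big((A_e)_{e\ni j}\big)\Big).$$
The left sides of the first identity have expected sum $nC+o(n)=mC'+o(n)$. So, with $o(n)$ exceptions, $P_i=P$ and the $A_e$ at $j$ are independent.

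The $B_y$ are linearly independent, so $P_i=P$ implies $Q_i=Q$. By (i), $W\cong\bigotimes_{e\ni i}W_e$, and each of these $W_e$ has linearly independent columns. At a vertex $j$ all of whose edges have this property, the joint law of the $A_e$ determines that of the $Y_e$. Thus the $Y_e$ are independent, and (7) holds.

In both cases, (7) gives
$$W\sim\bigotimes_{e\ni i}W_e,\qquad W'\sim\bigotimes_{e\ni j}W_e$$
at all but an expected $o(n)$ vertices. By Theorem 1, all these channels are monomials. Let $\kappa$ denote the exponent of any fixed prime. Counting along the edges gives $n\kappa(W)=m\kappa(W')+o(n)$, so $\kappa(W)=(C/C')\kappa(W')$. Two nonconstant monomials with proportional exponents are powers of one monomial. This is (d). ∎

## VII. Discussion and open problems

Theorem 1 needs only finite alphabets, but positivity cannot simply be dropped from Theorem 2. The ternary channel with $W(y|x)=1/2$ for $y\ne x$ is prime. Its information density is constant, so it is reversibly convertible to a noiseless channel up to second order [10]. The following problems remain open:

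- Extending Theorem 2 to channels with zeros, unused inputs, or several optimal input distributions.
- Characterizing tight containment in one direction when the target is not square.

## Appendix: Proof of Proposition 3

Let $\mathcal Z$ be the output alphabet of $W'$. Constants depend only on $W$ and $W'$ unless stated otherwise.

### A. Tools

We use two published results.

- **Marton's inequality** [20]. A law $\nu$ and a product law $\pi$ on $\mathcal X^n$ can be coupled with expected Hamming distance at most $\sqrt{nD(\nu\|\pi)/2}$.
- **Bourgain's theorem** [14], in a form that follows from [15, Theorem 4.3]. For every $\eta>0$ and every sufficiently small $\delta>0$, there is a $K$ with the following property. Suppose that flipping independent fair bits, each with probability $\delta$, changes a Boolean function with probability at most $\delta^{2/3}$. Then the function agrees with a function of $K$ bits with probability at least $1-\eta$. By approximation, countably many bits are allowed.

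**Lemma 7.** *Let $X\sim\nu$, let $\pi=\bigotimes_i\pi_i$, and let $V$ be a function of $X$. For sets $I_i\not\ni i$ of size at most $K$,*
$$\sum_iD\big(P_{X_i,X_{I_i},V}\,\big\|\,\pi_i\otimes P_{X_{I_i},V}\big)\le(K+1)\big(D(\nu\|\pi)+H(V)\big).$$

*Proof.* Expand $\mathbb E D(P_{X|V}\|\pi)=D(\nu\|\pi)+H(V)$ by the chain rule in a uniformly random order. With probability at least $1/(K+1)$, the index $i$ follows all of $I_i$. By convexity, its term is then at least the $i$th summand. ∎

The next lemma is a finite analogue of the Darmois–Skitovich theorem.

**Lemma 8.** *Let $(\xi_i,\zeta_i)$ be finitely many independent pairs of finitely supported real random vectors. If $\sum_i\xi_i$ and $\sum_i\zeta_i$ are independent, then so are $\xi_i$ and $\zeta_i$ for each $i$.*

*Proof.* The values generate free abelian groups of finite rank, so the pairs have generating functions $G_i(s,t)$ that are Laurent polynomials. Their product has the form $F(s)H(t)$. By unique factorization, each $G_i$ is a polynomial in $s$ times a polynomial in $t$. ∎

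### B. Choice of the codes

**Lemma 9.** *If $W'$ tightly contains $W$, there are deterministic codes with $m/n\to C/C'$ such that*
$$\mathbb E D(\nu_Z\|\pi_Z)=o(n),\qquad\sum_j\mathbb E\|P_{U_j|Z}-B'_{Z_j}\|=o(n),\qquad\frac1n\sum_iP_{Y_i}\to Q.\tag{8}$$

*Proof.* Take simulations as in Definition 5. By (6), we can choose integers $k$ such that
$$k/\sqrt n\to\infty,\qquad k=o\big(\sqrt{n\log(1/\epsilon)}\big),\qquad|mC'-nC|=o(k).$$
In particular $k=o(n)$. In probability, $\Lambda/k\to0$ and the type of $Y$ tends to $Q$. For fixed $\eta>0$ and large $n$, Hoeffding's inequality gives $\mathbb P(\Lambda>\eta n)\le\epsilon+e^{-c_\eta n}$ with $c_\eta>0$.

Put $c_0=1/\min W'$ and let $\eta\to0$ slowly. By averaging, we can fix the shared randomness so that both convergences persist and
$$\mathbb P(\Lambda>\eta n)\,e^{c_0k^2/m}\to0.\tag{9}$$

Reveal the letters of $Z$ in a uniformly random order $Z_{(1)},\dots,Z_{(m)}$. Let $R_h$ be the law of $Z_{(h)}$ given the order and the earlier letters, and put $\alpha_h=\sum_b\sqrt{R_h(b)Q'(b)}$. The product of $\alpha_h^{-1}\sqrt{Q'(Z_{(h)})/R_h(Z_{(h)})}$ over $h>m-k$ has mean one. By Markov's inequality and (5),
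$$\sum_{h>m-k}\log\frac1{\alpha_h}\le\frac12\sum_{h>m-k}\log\frac{R_h(Z_{(h)})}{Q'(Z_{(h)})}+O_{\mathbb P}(1)\le\frac\Lambda2+O_{\mathbb P}(1).$$
So $\mathbb E(1-\alpha_{m-t})\to0$ for some choice of $t<k$. Let $E\subset[m]$ be a uniformly random set of size $t$. For a uniformly random $j\notin E$, the law of $Z_j$ given the other letters outside $E$ then tends to $Q'$ in mean. Since the rows of $W'$ are linearly independent, the corresponding law of $U_j$ tends to $P'$. By Bayes' rule, the second condition of (8) holds once the coordinates in $E$ are deleted.

Let $g^\circ$ be the decoder that writes a fixed letter on $E$ and then applies $g$. Given $X$, the likelihood ratio of the overwritten word with respect to the true one has second moment at most
$$\mathbb E\,c_0^{|E\cap E'|}\le e^{c_0k^2/m},$$
where $E'$ is an independent copy of $E$. By (9), the Cauchy–Schwarz inequality and $|\Lambda|=O(n)$, we get $\mathbb E\Lambda=o(n)$ for both $g$ and $g^\circ$.

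By (5), both decoders satisfy the first condition of (8). Since the $B_y$ are distinct, they agree on all but an expected $o(n)$ coordinates, so $g^\circ$ also satisfies the third condition. Deleting the coordinates in $E$ changes $\Lambda$ by $O(k)$, which preserves the first condition. Finally, fix a suitable value of $E$. ∎

Fix these codes. A property holds for *most* pairs $(z,i)$, or $(z,j)$, if the expected number of indices at which it fails for $z=Z$ is $o(n)$. Error terms $o(1)$ are uniform over the pairs retained. If $z'$ agrees with $z$ outside a set $T$, then
$$P_Z(z')\,\nu_{z'}(x)=P_Z(z)\,\nu_z(x)\prod_{j\in T}\frac{W'(z_j'|f_j(x))}{W'(z_j|f_j(x))}.\tag{10}$$
So changing boundedly many letters changes $P_Z$ and $\nu_z$ by bounded factors. We write $z^{T\to b}$ for $z$ with the letters on $T$ replaced by $b$.

### C. The encoder is local under the posterior

Call a map *$K$-local* if each output coordinate has at most $K$ arguments, and each input coordinate is an argument of at most $K$ outputs. Let $d$ be Hamming distance divided by $n$. Let $a_n(K)$ be the minimum of $\mathbb E\,d(f(X),\psi^Z(X))$ over families $(\psi^z)$ of $K$-local maps.

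**Lemma 10.** $\lim_{K\to\infty}\limsup_na_n(K)=0$.

*Proof.* Let $G_z$ be the set of $x$ such that $W'^m(z|f(x'))<W'^m(z|f(x))$ whenever $d(f(x),f(x'))>c_1d(x,x')^{3/4}$. There are $\exp(O(n\delta^{3/4}))$ words at distance $\delta$ from $x$. For large $c_1$, the Bhattacharyya bound therefore gives $\mathbb P(X\notin G_Z)\le ne^{-n^{1/4}}$. Any two points of $G_z$ satisfy $d(f(x),f(x'))\le c_1d(x,x')^{3/4}$, since otherwise each would have a strictly larger likelihood than the other.

Outside a set of $z$ of probability $o(1)$, we have $\nu_z(G_z)=1-o(1)$ and $D(\nu_z\|\pi_z)=o(n)$. Fix such a $z$, and let $F(x)$ be the value of $f$ at a point of $G_z$ nearest to $x$. Marton's inequality couples $X\sim\nu_z$ with $X^\circ\sim\pi_z$ at expected distance $o(1)$. Hence $\mathbb E\,d(f(X),F(X^\circ))=o(1)$. It also follows that, for any coupling of two vectors $X^\circ,X^\bullet$ with law $\pi_z$,
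$$\mathbb E\,d(F(X^\circ),F(X^\bullet))\le c_1\big(\mathbb E\,d(X^\circ,X^\bullet)\big)^{3/4}+o(1).\tag{11}$$

Generate each $X_i^\circ$ from the binary digits of its own uniform variable by the inverse distribution function. The expected number of digits needed is bounded. So flipping each digit with probability $\delta$ changes $X_i^\circ$ with probability $O(\delta)$. By (11), all but a fraction $O(\delta^{1/12})$ of the $F_j$ change with probability at most $\delta^{2/3}$. Apply Bourgain's theorem to the indicators of their values. For any $\eta>0$, this gives a map $\psi$ with $\mathbb E\,d(F(X^\circ),\psi(X^\circ))\le\eta$ in which each output has at most $K(\eta)$ arguments.

At most $K(\eta)m/L$ coordinates are arguments of more than $L$ outputs. For large $L$, (11) shows that resampling them moves $F$ by at most $\eta$ on average. We may therefore freeze them in $\psi$ at suitable values. The resulting map is local with a bound independent of $n$ and $z$. It is thus Lipschitz, and $X^\circ$ can be replaced by $X$ at cost $o(1)$. ∎

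### D. An exact local identity

Choose $K_n\to\infty$ with $K_n^6\,\mathbb E D(\nu_Z\|\pi_Z)=o(n)$. Call $i$ *free* at $z$ if, under $\nu_z$,
$$\|P_{X_i,X_I}-\pi_{z,i}\otimes P_{X_I}\|\le K_n^{-2}\quad\text{for all }I\not\ni i\text{ with }|I|\le2K_n .$$
By Lemma 7 and Pinsker's inequality, the expected number of indices that are not free is $o(n/K_n)$. Up to an error $1/K_n$, any set of at most $K_n$ free coordinates has its $\pi_z$-law and is independent of any other $K_n$ coordinates.

For $b\in\mathcal Z$, define the functions
$$\rho_{ij}^b=\frac{B_{g_i(z^{j\to b})}}{B_{g_i(z)}},\qquad A_{ij}=(\log\rho_{ij}^b)_{b\in\mathcal Z},\qquad\lambda_j^b=\frac{B_b'}{B_{z_j}'} .$$
The map $u\mapsto(\lambda_j^b(u))_b$ is injective. Since the rows of $W'$ are linearly independent, the $\lambda_j^b$ span all functions of $u$.

**Lemma 11.** *There are a constant $K_0$ and sets $M(z)\subset[m]$, containing $j$ for most $(z,j)$, with the following property. For $j\in M(z)$ there are a set $J_j$ of at most $K_0$ free indices and a function $\phi_j$ of $X_{J_j}$ such that:*

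1. *$\nu_z(U_j\ne\phi_j)=o(1)$, and $\phi_j$ has law $B'_{z_j}$ under $\pi_z$.*
2. *$A_{ij}$ is nonconstant for every $i\in J_j$.*
3. *For all $x$ and $b$,*
$$\prod_{i\in J_j}\rho_{ij}^b(x_i)=\lambda_j^b(\phi_j(x)).\tag{12}$$

*Proof.* Lemma 10 gives $a_n(K_n)\to0$. By (10), for most $(z,j)$ and every $b$, there is a set $J^b$ of at most $K_n$ indices, all free at $z^{j\to b}$, that determines $U_j$ with $\nu_z$-error $o(1)$.

Suppose that $I\subset J^{z_j}$ also determines $U_j$ in this sense. Then $X_{I\setminus J^b}$ is nearly independent of $X_{J^b}$, and freezing it shows that $I\cap J^b$ determines $U_j$. Hence $U_j=h(X_J)$ with error $o(1)$, where $J=\bigcap_bJ^b$.

By (8) and (10), for most $(z,j)$ we have $\nu_{z^{j\to b}}/\nu_z=\lambda_j^b(U_j)+o(1)$. The indices of $J$ are free at all these words, so
$$\mathbb E_{\pi_z}\Big|\prod_{i\in J}\rho_{ij}^b(X_i)-\lambda_j^b(h(X_J))\Big|=o(1).$$
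In particular, $\prod_{i\in J}\mathbb E_{\pi_z}\sqrt{\rho_{ij}^b}$ is bounded away from zero. Each factor with $\rho_{ij}^b\not\equiv1$ is at most a constant smaller than one. Thus $J_j=\{i\in J:A_{ij}\text{ is nonconstant}\}$ has bounded size.

The two quantities inside the absolute value now range over a fixed finite set, so they are equal with probability $1-o(1)$. Every value of $X_{J_j}$ has probability bounded below. Hence (12) defines a function $\phi_j$, and it agrees with $h$ with probability $1-o(1)$. By (8), its law under $\pi_z$ is within $o(1)$ of $B'_{z_j}$. Only finitely many laws are possible, so the two are equal for large $n$. ∎

Join each $j\in M(z)$ to the indices in $J_j$. This is the graph of Proposition 3. Let $N_i$ be the set of neighbors of $i$.

### E. Stability of the graph

Put $\beta_0=\min_{x,y}B_y(x)$. For $i\in J_j$, (12) shows that some two values of $x_i$ give different values of $\phi_j$, whatever the other arguments are. Together with (10), this yields:

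(†) Let $i\in J_j(z')$, and let $z$ differ from $z'$ in boundedly many places. Suppose that $U_j$ and $X_{J_j(z')\setminus\{i\}}$ can be guessed from a variable $R$ with $\nu_z$-error $\eta$. Then, under $\nu_z$,
$$\|P_{X_i,R}-\pi_{z,i}\otimes P_R\|\ge\beta_0-\eta-o(1).$$

We draw two consequences.

First, fix $K$. If $i\in J_j$ is not an argument of the $j$th output of a $K$-local map, then (†) and freeness show that this output differs from $U_j$ with probability at least $\beta_0/2$. So for any sets $H(z)\subset[n]$ and large $n$,
$$\mathbb E\,\#\{j\in M(Z):J_j\cap H(Z)\ne\emptyset\}\le K\,\mathbb E|H(Z)|+2n\,a_n(K)/\beta_0.\tag{13}$$
By Lemma 10, sets of expected size $o(n)$ therefore meet an expected $o(n)$ edges.

Second, let $z$ and $z'$ differ in boundedly many places. If $j\in M(z)\cap M(z')$, then (†) and freeness give $J_j(z)=J_j(z')$. Put $V=(U_j)_{j\notin M(z)}$. Call $i$ *clean* at $z$ if, under $\nu_z$,
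$$\|P_{X_i,X_I,V}-\pi_{z,i}\otimes P_{X_I,V}\|\le\beta_0/2\quad\text{for all }I\not\ni i\text{ with }|I|\le K_0.$$
By Lemma 7, most pairs are clean. If $i$ is clean at $z$, then (†) shows that every $j\in N_i(z')$ belongs to $M(z)$. Consequently,
$$N_i(z)=N_i(z')\quad\text{whenever }i\text{ is clean at both words}.\tag{14}$$

Define $T(z,i)=N_i$ for $i\in[n]$, and $T(z,j)=\bigcup_{i\in J_j}N_i$ for $j\in M(z)$.

**Lemma 12.** *If a property holds for most pairs $(z,v)$, where $v$ is a vertex, then for most $(z,v)$ it holds at every $(z^{T(z,v)\to b},v)$.*

*Proof.* Fix $L$. Consider the pairs with $|T(z,v)|\le L$ for which $v$ is clean (if $v\in[n]$) or all of $J_v$ is clean (if $v\in M(z)$). By (13), the fraction of other pairs vanishes as $n\to\infty$ and then $L\to\infty$.

Suppose that two such pairs lead to the same $(\tilde z,v)$. Their words differ in at most $2L$ places, so by the preceding discussion they have the same set $T$. Thus each $(\tilde z,v)$ arises from at most $|\mathcal Z|^L$ pairs. By (10), their probabilities are at most $P_Z(\tilde z)$ times a constant depending on $L$. ∎

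### F. Independence

**Lemma 13.** *For most $(z,j)$, the variable $\phi_j$ is independent of $(\phi_k)_{k\in T(z,j)\setminus\{j\}}$ under $\pi_z$. For most $(z,i)$, the variables $A_{ij}(X_i)$, $j\in N_i$, are independent under $\pi_z$, and $|N_i|\le\log_2|\mathcal X|$.*

*Proof.* By (13), it suffices for the first claim to treat pairs with $|T(z,j)|\le L$ for a fixed $L$. Put $T=T(z,j)\setminus\{j\}$. By (8) and Lemma 12, for most such pairs the law of $U_j$ under every $\nu_{z^{T\to b}}$ is within $o(1)$ of $B'_{z_j}$.

By (10) and freeness, this law is also within $o(1)$ of the law of $\phi_j$ under the measure proportional to $\pi_z\prod_{k\in T}\lambda_k^{b_k}(\phi_k)$. There are finitely many possibilities for the latter, so for large $n$,
$$\mathbb E_{\pi_z}\Big[\big(\mathbf 1\{\phi_j=u\}-B'_{z_j}(u)\big)\prod_{k\in T}\lambda_k^{b_k}(\phi_k)\Big]=0\quad\text{for all }u,b .$$
The products span all functions of $(\phi_k)_{k\in T}$, which proves the first claim.

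By (12), $\phi_k$ corresponds bijectively to $\sum_{i\in J_k}A_{ik}(X_i)$. Lemma 8 therefore shows that, for each $i\in J_j$, the variable $A_{ij}$ is independent of $(A_{ik})_{k\in N_i\setminus\{j\}}$. Each exceptional $j$ has at most $K_0$ neighbors, so for most $(z,i)$ this holds for every $j\in N_i$. Finally, there can be at most $\log_2|\mathcal X|$ independent nonconstant functions on $\mathcal X$. ∎

### G. The local configurations

Fix $j\in M(z)$. Draw $b\sim Q'$ and, given $b$, draw the $X_i$ with $i\in J_j$ independently with laws $\pi_{z,i}\rho_{ij}^b$. For $e=(i,j)$, let $A_e=A_{ij}(X_i)$, and let $Y_e$ be its conditional law given $b$. By (12), $\phi_j$ is a function of the $A_e$, is sufficient for $b$, and has conditional law $B_b'$. In particular, the $Y_e$ determine $b$. This is (ii), with $(U,Z)=(\phi_j,b)$.

Now fix $i$ as in Lemma 13. For $b\in\mathcal Z^{N_i}$, write $z^b=z^{N_i\to b}$. By (10), (12) and freeness, the law of $X_i$ under $\nu_{z^b}$ is within $o(1)$ of $\pi_{z,i}\prod_{j\in N_i}\rho_{ij}^{b_j}$. This is a probability distribution because the $A_{ij}$ are independent. By Lemma 12, for most $(z,i)$ the index $i$ is free at every $z^b$. Finiteness then gives
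$$B_{g_i(z^b)}=\pi_{z,i}\prod_{j\in N_i}\rho_{ij}^{b_j}.\tag{15}$$

Draw $b$ with independent $Q'$-distributed letters, put $Y=g_i(z^b)$, and draw $X$ with law $B_Y$. Let $Q_i$ be the law of $Y$. Each factor $\rho_{ij}^{b_j}$ in (15) is a function of $A_{ij}$, namely the density of $Y_e$ with respect to the $\pi_z$-law of $A_{ij}$. So the pairs $(A_e,Y_e)$ are independent and have the laws defined above, the $A_e$ are sufficient, and $Y$ corresponds bijectively to $(Y_e)_{e\ni i}$. This is (i).

It remains to average the $Q_i$. Retain the pairs $(z,i)$ for which, at every $z^b$, the index $i$ is clean, (15) holds, and Lemma 13 holds for $i$ and its neighbors. By Lemma 12, these are most pairs. By (14), they are partitioned into the classes $\{(z^b,i):b\in\mathcal Z^{N_i}\}$, and $Q_i$ is constant on each class.

The $\phi_j$ with $j\in N_i$ are independent under $\pi_z$, so summing (10) over $x$ gives
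$$\frac{P_Z(z^b)}{P_Z(z)}=\prod_{j\in N_i}\frac{Q'(b_j)}{Q'(z_j)}+o(1).$$
Conditionally on a class, $g_i(Z)$ therefore has a law within $o(1)$ of $Q_i$. By (8), the expected average of the $Q_i$ tends to $Q$.

All retained degrees are bounded, so there are finitely many configurations. By (13), the exceptional vertices meet an expected $o(n)$ edges. ∎
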